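# Pinning-Free and Frozen-Gain Adaptive Control of Networked Multiagent Systems with Uncertain Graph Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract** — The distributed controller of Yucelen, Peterson, and Moore recovers average consensus over a graph with unknown coefficients. It adapts its gains at all times, and it pins at least one agent to a reference model. This paper asks which of these two mechanisms can be switched off. For a nonzero initial average, the answer depends on whether all agents have the same total learning rate. If the totals differ and the rates are large enough, then pinning is unnecessary: average consensus is exact for constant uncertainties and approximate for slowly varying ones. If the totals agree, then without pinning almost every initial condition with small constant uncertainty leads to a permanent synchronous oscillation, which is computed explicitly. For constant uncertainties and a pinned controller, the roles are reversed when the learned gains are frozen. Equal totals exclude exponential instability of the frozen network for almost every average-preserving initialization. Unequal totals produce it on an open set, on every connected graph with at least three nodes. With a single common learning rate, the totals agree exactly when the graph is regular.

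## 1 Introduction

Agents that interact through a physical network rarely know the strengths of their interactions. The authors of [1] compensate for this uncertainty by adapting one gain for each unknown coefficient, so that the network follows a reference model running the standard consensus protocol. Since the Laplacian is singular, this model does not damp an error that is common to all agents. For this reason, [1] requires at least one agent to feed back its own tracking error, which we call *pinning*. In addition, a consensus trajectory is not persistently exciting. Hence the gains need not approach their ideal values, and it is unclear whether adaptation can ever be stopped.

Related architectures also supply damping by design. The state emulators of [2] damp the error of every agent and reject constant additive disturbances, although the agreement value can shift. The scheme in [3] replaces the gradient update with a different law and obtains consensus without prescribing the agreement trajectory. For linear networks, [4] shows that diffusive coupling can render nonidentical harmonic oscillators asymptotically stable. That effect underlies our results without pinning. Here, however, the oscillators are nonlinear and are created by the update law, and they are coupled through parameter errors that need not vanish.

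The closest results on frozen gains are [5], [6], and [7]. For the adaptive regulators studied in [5], destabilizing limit estimates arise only from a null set of initial conditions when the regressor at the set point has zero or full rank. For intermediate ranks, [6] shows that this set can have positive measure. An example in [7] has generically nonstabilizing limit estimates. The controller of [1] has intermediate rank, so these results do not determine whether, or for which designs, its gains can be frozen.

In this paper, we show that one condition on the learning rates decides both questions when the initial average is nonzero. If two agents have different total rates, then the tracking conclusions of [1] hold without pinning, for sufficiently large rates and sufficiently slow uncertainties. If all totals agree, then these conclusions fail for arbitrarily small constant uncertainties. On the other hand, for at least three agents and constant uncertainties, equal totals are necessary and sufficient for exponentially unstable frozen networks to arise only from a null set of initializations. Thus, for this controller, we determine exactly when the phenomenon found in [6] occurs, and we give a local rule that removes it.

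## 2 Notation, Definitions, and Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\mathbf 1$ for the vector of ones, $\bar v=\mathbf 1^{\mathrm T}v/n$ for the average of $v\in\mathbb R^n$, and $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/n$. A matrix or polynomial is *Hurwitz* if all its eigenvalues or roots have negative real parts.

Throughout, $\mathcal G$ is a connected, undirected graph on $n\ge2$ nodes, with neighboring relation $i\sim j$, degrees $d_i$, and Laplacian $L$. The second smallest eigenvalue $\lambda_2$ of $L$ is positive, and $v^{\mathrm T}Lv\ge\lambda_2|\Pi v|^2$. The space $\mathcal S$ consists of the real $n\times n$ matrices whose $(i,j)$ entry vanishes unless $j=i$ or $j\sim i$. Sums over matrix entries run over these pairs only.

Besides Barbalat's lemma and LaSalle's invariance principle, we use the Lyapunov–Malkin theorem [8].

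**Lemma 1.** Consider a smooth system $\dot z=f(z,\theta)$, $\dot\theta=h(z,\theta)$ with $f(0,\theta)=0$ and $h(0,\theta)=0$ for all $\theta$. If $\partial_zf(0,\theta_*)$ is Hurwitz, then $(0,\theta_*)$ is Lyapunov stable. Moreover, along every solution starting sufficiently close to it, $z\to0$ exponentially and $\theta$ converges.

## 3 Problem Formulation

Following [1], consider the agents and the reference model

$$\dot x_i=-\alpha_i(t)x_i+\sum_{j\sim i}\beta_{ij}(t)x_j+u_i,\qquad \dot r=-Lr, \tag{1}$$

where $\alpha_i$ and $\beta_{ij}$ are unknown, continuously differentiable, and of arbitrary sign. Define $W\in\mathcal S$ by $W_{ii}=d_i-\alpha_i$ and $W_{ij}=\beta_{ij}-1$ for $j\sim i$. With $e=x-r$, the controller of [1] is

$$u=-Ke-\hat Wx,\qquad \dot{\hat W}_{ij}=\gamma_{ij}\,\mathrm{Proj}(\hat W_{ij},e_ix_j). \tag{2}$$

Here $\hat W\in\mathcal S$, the learning rates $\gamma_{ij}>0$ form a matrix $\Gamma\in\mathcal S$, and $K=\mathrm{diag}(k_1,\dots,k_n)$ with $k_i\ge0$. The results of [1] assume $K\neq0$.

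We use the projection operator of [9]. Let $|W_{ij}(t)|\le w_0<w_1<w_2$ and $|\hat W_{ij}(0)|\le w_2$. Set $\mathrm{Proj}(w,y)=y\,(w_2^2-w^2)/(w_2^2-w_1^2)$ if $|w|>w_1$ and $wy>0$, and $\mathrm{Proj}(w,y)=y$ otherwise. Then $|\hat W_{ij}(t)|\le w_2$ for all $t\geq0$. Let $Z=\hat W-W$ and $\pi_{ij}=\mathrm{Proj}(\hat W_{ij},e_ix_j)-e_ix_j$. The definition gives

$$|\pi_{ij}|\le|e_ix_j|,\qquad Z_{ij}\pi_{ij}\le-(w_1-w_0)|\pi_{ij}|. \tag{3}$$

The closed-loop system is

$$\dot e=-(L+K)e-Zx,\qquad \dot Z_{ij}=\gamma_{ij}(e_ix_j+\pi_{ij})-\dot W_{ij},\qquad \dot r=-Lr. \tag{4}$$

Let $\|Z\|_\gamma^2=\sum Z_{ij}^2/\gamma_{ij}$. The function $V=|e|^2+\|Z\|_\gamma^2$, which is twice the Lyapunov function of [1], satisfies

$$\dot V=-2e^{\mathrm T}(L+K)e+2\sum Z_{ij}\pi_{ij}-2\sum Z_{ij}\dot W_{ij}/\gamma_{ij}. \tag{5}$$

Fix the initial average $c$. An initial condition $(x(0),r(0),Z(0))$ is *admissible* if $\bar x(0)=\bar r(0)=c$. It is *matched* if, in addition, $r(0)=x(0)$, as in [1]. Each class is an affine space, and "open" and "almost every" refer to the space named. We consider only admissible initial conditions. Thus $\rho=r-c\mathbf 1$ satisfies $|\rho(t)|\le|\rho(0)|\exp(-\lambda_2t)$, and average consensus, $x\to c\mathbf 1$, is equivalent to $e\to0$.

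**Remark 1.** By the *constant case* we mean that $W$ is constant and projection is omitted, so that $\pi=0$. Then $V$ is nonincreasing, all solutions are bounded, and $Z_{ij}^2\le\gamma_{ij}V(0)$. In particular, a projection with $w_1>w_0+\max_{ij}\sqrt{\gamma_{ij}V(0)}$ would never act.

Our question is whether one can set $K=0$ in (2), or eventually hold $\hat W$ fixed. To answer it, define the *total learning rate* of agent $i$ by

$$g_i=\gamma_{ii}+\sum_{j\sim i}\gamma_{ij},\qquad G=\mathrm{diag}(g_1,\dots,g_n).$$

The rates are *balanced* if all $g_i$ have a common value $g$, and *unbalanced* otherwise.

**Remark 2.** If all rates equal $\gamma$, then $g_i=\gamma(d_i+1)$, so the rates are balanced exactly when $\mathcal G$ is regular. On any graph, agent $i$ obtains a prescribed total through the local choice $\gamma_{ij}=g_i/(d_i+1)$.

Finally, we separate the row sums of the parameter error from its remaining part. Let

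$$s=Z\mathbf 1,\qquad P=G^{-1}\Gamma,\qquad N=Z-\mathrm{diag}(s)P,$$

so that $P\mathbf 1=\mathbf 1$ and $N\mathbf 1=0$. In the constant case, substituting $x=c\mathbf 1+e+\rho$ into (4) yields

$$\begin{aligned}
\dot e&=-(L+K+N)e-cs-N\rho-\mathrm{diag}(s)P(e+\rho),\\
\dot s&=cGe+G\,\mathrm{diag}(e)P(e+\rho),\\
\dot N_{ij}&=\gamma_{ij}e_i\big[(e+\rho)_j-(P(e+\rho))_i\big],
\end{aligned} \tag{6}$$

together with $\dot\rho=-L\rho$ on $\mathbf 1^\perp$. Every point with $e=s=\rho=0$ is an equilibrium. The $(e,s)$ block of its linearization is

$$J(N)=\begin{bmatrix}-M&-cI\\ cG&0\end{bmatrix},\quad M=L+K+N,\qquad \det(\lambda I-J(N))=\det(\lambda^2I+\lambda M+c^2G). \tag{7}$$

The closed loop is invariant under $(x,r)\mapsto(-x,-r)$, so proofs for $c\ne0$ may assume $c>0$.

## 4 Stability Analysis without Pinning

When $K=0$, (5) provides dissipation only in the disagreement $\Pi e$. The first theorem shows that unbalanced rates make up for this. Let $D^2=(w_0+w_2)^2\sum\gamma_{ij}^{-1}$, which bounds $\|Z(t)\|_\gamma^2$ under projection and is small when the rates are large.

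**Theorem 1.** Consider (1) and (2) with $K=0$, unbalanced rates, and a matched initial condition. Let $\varepsilon>0$ satisfy $D^2+\varepsilon<nc^2$. Then there exist $\nu_0,C>0$, independent of $W$ and $\hat W(0)$, such that $\sup_t|\dot W(t)|\le\nu\le\nu_0$ implies

$$|e(t)|^2\le D^2+\varepsilon,\qquad \int_{t_1}^{t_2}|e|^2\,dt\le C\big(1+\nu(t_2-t_1)\big)$$

for all $t\ge0$ and $t_2\ge t_1\ge0$. If $W$ is constant, then $x(t)\to c\mathbf 1$.

*Proof.* Take $c>0$ and $\nu\le1$. Let $[0,T)$ be the maximal interval on which $|e|^2<D^2+\varepsilon$. On this interval,

$$y:=\bar x=c+\bar e\ge y_0:=c-\sqrt{(D^2+\varepsilon)/n}>0.$$

Moreover, $x$, $e$, $Z$, and $\pi$ are bounded there. These bounds and all constants below are independent of $T$, $\nu$, $W$, and $\hat W(0)$.

Let $\eta=|\Pi e|+|\rho|$. Since $x=y\mathbf 1+O(\eta)$, (4) gives

$$\dot e_i=-ys_i+O(\eta),\qquad \dot s_i=g_iye_i+O(\eta+|\pi|+\nu).$$

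Choose $p,q$ with $g_p\ne g_q$, and define

$$\xi=(e_p,s_p,e_q,s_q)^{\mathrm T},\qquad A_0=\mathrm{diag}\left(\begin{bmatrix}0&-1\\ g_p&0\end{bmatrix},\begin{bmatrix}0&-1\\ g_q&0\end{bmatrix}\right),\qquad h=(1,0,-1,0).$$

The four eigenvalues $\pm\mathrm i\sqrt{g_p}$, $\pm\mathrm i\sqrt{g_q}$ of $A_0$ are distinct, and $h$ annihilates none of its eigenvectors. Hence $(h,A_0)$ is observable, and $A_1=A_0-\ell h$ is Hurwitz for some column vector $\ell$. As in the standard output injection argument, $h\xi=e_p-e_q=O(\eta)$ allows us to write

$$\dot\xi=yA_1\xi+O(\eta+|\pi|+\nu).$$

Let $Q>0$ solve $A_1^{\mathrm T}Q+QA_1=-I$. Young's inequality and the boundedness of $\pi$ give

$$\tfrac{d}{dt}\,\xi^{\mathrm T}Q\xi\le-\tfrac{y_0}{2}|\xi|^2+O(\eta^2+|\pi|+\nu).$$

Furthermore, $|e|^2=O(|\xi|^2+|\Pi e|^2)$ and $\frac d{dt}|\rho|^2\le-2\lambda_2|\rho|^2$. Therefore, a suitable positive combination $F$ of $\xi^{\mathrm T}Q\xi$ and $|\rho|^2$ satisfies

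$$0\le F\le C_1,\qquad \dot F\le-|e|^2+C_2\big(|\Pi e|^2+|\pi|+\nu\big).$$

On the other hand, (3) and (5) imply

$$\dot V\le-2\lambda_2|\Pi e|^2-2(w_1-w_0)|\pi|+C_3\nu.$$

Choose $\kappa>0$ with $\kappa C_1\le\varepsilon/4$ and $\kappa C_2\le2\min\{\lambda_2,w_1-w_0\}$. Then $U=V+\kappa F$ satisfies

$$\dot U\le-\kappa|e|^2+C_4\nu,\qquad |e|^2\le U\le|e|^2+D^2+\varepsilon/4. \tag{8}$$

Thus $\dot U\le-\kappa(U-D^2-\varepsilon/4)+C_4\nu$. Since $e(0)=0$, it follows that $U\le D^2+\varepsilon/4+C_4\nu/\kappa$. For $\nu\le\nu_0:=\min\{1,\kappa\varepsilon/(4C_4)\}$, this bound is at most $D^2+\varepsilon/2$, and hence $T=\infty$.

Integrating (8) gives the second estimate. For $\nu=0$, Barbalat's lemma gives $e\to0$. ∎

In the constant case, the limit of $x$ can be described for uncertainties of any size.

**Theorem 2.** Consider the constant case with $K=0$ and unbalanced rates. Then every solution satisfies $x(t)\to c\mathbf 1$ or $x(t)\to0$. If $V(0)<nc^2$, then $x(t)\to c\mathbf 1$.

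*Proof.* The positive limit set of a solution of (4) is compact, connected, and invariant. By (5) and LaSalle's principle, $\rho=0$ and $\Pi e=0$ on this set. A solution within it therefore has $x=y\mathbf 1$, where

$$\dot y=-ys_i,\qquad \dot s_i=g_i\,y(y-c),\qquad i=1,\dots,n.$$

On an interval where $y\neq0$, the first equation forces all $s_i$ to agree. Since the $g_i$ do not all agree, the second equation then forces $y=c$. Hence $y\in\{0,c\}$ on the limit set, and connectedness gives the first claim. If $x\to0$, then $|e|^2\to nc^2$, which requires $V(0)\ge nc^2$. ∎

Now let the rates be balanced, $K=0$, and $c>0$. Then the set where $\rho=0$, $x=y\mathbf 1$, and $s=\sigma\mathbf 1$ for some scalars $y,\sigma$ is invariant under (6). On this set,

$$\dot y=-\sigma y,\qquad \dot\sigma=gy(y-c),\qquad \dot N=0. \tag{9}$$

The quantity $a^2=(y-c)^2+\sigma^2/g$ is conserved, and $\log y$ is a classical Morse oscillator. A direct computation gives $\frac{d^2}{dt^2}y^{-1}=gc-g(c^2-a^2)y^{-1}$. Hence, for $0\le a<c$, the function $y$ is a time shift of

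$$y_a(t)=\frac{c^2-a^2}{c+a\cos\big(t\sqrt{g(c^2-a^2)}\,\big)}, \tag{10}$$

which oscillates between $c-a$ and $c+a$. The next theorem shows that this is the typical behavior near the nominal network.

**Theorem 3.** Consider the constant case with $K=0$, balanced rates, and $c\ne0$. Then there exists $\delta>0$ such that every solution with $V(0)<\delta$ satisfies

$$x(t)-y_a(t+t_0)\mathbf 1\to0\quad\text{exponentially}$$

for some $a\in[0,|c|)$ and $t_0\in\mathbb R$. Moreover, $a>0$ for almost every admissible, and for almost every matched, initial condition with $V(0)<\delta$.

*Proof.* Take $c>0$, and use the coordinates $\zeta=(\Pi e,\Pi s,\rho)$, $v=(\bar e,\bar s/\sqrt g)$, and $N$. Write $y=c+v_1$. The vector field (6) is polynomial and reduces to (9) on the invariant set $\zeta=0$. Therefore,

$$\dot\zeta=B(\zeta,v,N)\zeta,\qquad \dot v=y\Omega v+O(|\zeta|),\qquad \dot N=O(|\zeta|),\qquad \Omega=\sqrt g\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

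with $B$ polynomial. The eigenvalues of $B(0)$ are $-\lambda_j$ and the roots of $\lambda^2+\lambda_j\lambda+c^2g$, where $\lambda_j$ runs over the positive eigenvalues of $L$. Thus $B(0)$ is Hurwitz.

Divide the vector field by $y$, and call the new time $\tau$. The resulting system is holomorphic in a complex ball about the origin, and we consider complex initial values with real $\tau\ge0$. If the ball is small, then a Lyapunov matrix for $B(0)$ gives

$$|\zeta(\tau)|\le C\exp(-\mu\tau)|\zeta(0)|,\qquad \mu>0,$$

as long as the solution stays in the ball. Since $\exp(\Omega\tau)$ is unitary, both $\exp(-\Omega\tau)v$ and $N$ have derivatives of size $O(|\zeta|)$. Consequently, solutions starting in a smaller ball $\mathcal O$ never leave the first one, and

$$v(\tau)=\exp(\Omega\tau)v_\infty+O(\exp(-\mu\tau)) \tag{11}$$

uniformly on $\mathcal O$. As a uniform limit of holomorphic functions, $v_\infty$ is holomorphic in the initial value.

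For a real solution, let $a=|v_\infty|$. The leading term in (11) is a solution of (9) with amplitude $a$, expressed in the time $\tau$. Shrinking the balls if necessary, we have $c/2\le y\le3c/2$ along both solutions. By (11), their original times $\int d\tau/y$ differ by a constant plus an exponentially small term. This proves the stated convergence for solutions that enter $\mathcal O$. Since $V$ is nonincreasing and $\rho\to0$, every solution with $V(0)<\delta$ enters $\mathcal O$ if $\delta$ is small.

On the real part of $\mathcal O$, the function $a^2=v_\infty^{\mathrm T}v_\infty=\lim|v|^2$ is real analytic, and it is constant along solutions. Finite-time flow maps are analytic as well. Hence $a^2$ is real analytic on the set of initial conditions with $V(0)<\delta$, which is open and convex in either class.

Finally, take $x(0)=r(0)=c\mathbf 1$ and $Z(0)=\sigma_0P$ with small $\sigma_0\neq0$. This matched initial condition follows (9) and has $a^2=\sigma_0^2/g>0$. The zero set of a nonzero real analytic function on a connected open set is null, which proves the last claim. ∎

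**Remark 3.** The threshold $nc^2$ in Theorem 2 cannot be increased uniformly over unbalanced rates. To see this, first take balanced rates and the initial condition just used, with $a$ slightly larger than $c>0$. Then $V(0)=na^2$, and (9) gives $y\to0$ and $Z\to\sigma_\infty P$, where $\sigma_\infty=\sqrt{g(a^2-c^2)}$. The matrix $-(L+\sigma_\infty P)$ is Hurwitz, because the simple zero eigenvalue of $-L$ moves to $-\sigma_\infty$ and the others move only slightly. Apply Lemma 1 with $z=(x,\rho)$, $\theta=(Z,\Gamma)$, and $\dot\Gamma=0$. Together with continuous dependence, it shows that $x\to0$ persists for nearby unbalanced rates.

Unbalanced rates can also give faster local decay than pinning a few agents.

**Proposition 1.** Let $K=0$ and $d=\max_id_i$. Let $g_i=\gamma m_i$, where $m_i\in\{1,\dots,d+1\}$ and $m_i\ne m_j$ for $i\sim j$. If $c^2\gamma$ exceeds a constant depending only on $d$, then all eigenvalues of $J(0)$ have real part at most $-1/4$. In contrast, for balanced rates and any $K$, some eigenvalue of $J(0)$ has real part at least $-\sum_ik_i/(2n)$.

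*Proof.* Let $\Delta=c^2\gamma>d^2$ and $(\lambda^2I+\lambda L+c^2G)v=0$ with $|v|=1$. Multiplying by $v^*$ gives a real quadratic equation for $\lambda$. Its discriminant is negative, since $0\le v^*Lv\le2d$. Hence $\mathrm{Re}\,\lambda=-v^*Lv/2$ and $|\lambda|^2\le(d+1)\Delta$.

It follows that $|(\lambda^2I+c^2G)v|=O(\Delta^{1/2})$, with constants depending only on $d$. We have $|\lambda^2+\Delta m|\ge\Delta/2$ for all integers $m$ except at most one. Thus $v$ is within $O(\Delta^{-1/2})$ of a vector $v'$ supported on nodes with a single value of $m_i$. These nodes are pairwise nonadjacent, so $v'^*Lv'\ge|v'|^2$. Therefore $v^*Lv\ge1-O(\Delta^{-1/2})$, which proves the first claim.

For balanced rates, (7) with $N=0$ has the factor $\lambda^2+\mu\lambda+c^2g$, where $\mu=\lambda_{\min}(L+K)\le\sum_ik_i/n$. Its two roots sum to $-\mu$. ∎

## 5 Stability Analysis with Frozen Gains

In this section, we retain pinning and examine the gains that the controller learns. The following convergence property is of the type established in [5], [6].

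**Lemma 2.** Consider the constant case with $K\ne0$ and $c\neq0$. Then $e\to0$, $s\to0$, and $Z$ and $N$ converge to a common limit $Z_\infty$ with $Z_\infty\mathbf 1=0$.

*Proof.* Since $L+K$ is positive definite, (5) gives $e\in L^2$, and Barbalat's lemma gives $e\to0$. By (6), $|\dot N|=O(|e|^2+|\rho|^2)$ is integrable, so $N$ converges. Since $\ddot e$ is bounded, $\dot e\to0$. The first equation of (6) now gives $s\to0$. ∎

We call $A_\infty=-(L+K+Z_\infty)$ the *learned matrix*. If the gains are fixed at their limits and the network is restarted with $r(0)=x(0)$, then

$$\dot e=A_\infty e-Z_\infty\Pi r.$$

Hence, if $A_\infty$ is Hurwitz, then one adaptive run produces a fixed linear controller that achieves exact average consensus from every new initial state. If $A_\infty$ has an eigenvalue with positive real part, then stopping adaptation at any sufficiently late time leaves an exponentially unstable network.

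The next lemma is a version of the classical cone argument for invariant manifolds, used here in the spirit of [5]. Write $z=(e,s)$.

**Lemma 3.** Under the assumptions of Lemma 2, let $0\le\vartheta<\lambda_2$. Then the admissible initial conditions for which $\exp(\vartheta t)z(t)\to0$ and $J(Z_\infty)$ has an eigenvalue with real part greater than $-\vartheta$ form a null set.

*Proof.* First drop the constraint $\bar e(0)=0$, which was not used in (6) or Lemma 2, and fix $\rho(0)$. Let $N_*$ be such that $J(N_*)+\vartheta I$ has an eigenvalue with positive real part, and set $X=(\exp(\vartheta t)z,\,N-N_*)$. Since all nonlinear terms in (6) are bilinear,

$$\dot X=HX+f(t,X),\qquad H=\mathrm{diag}\big(J(N_*)+\vartheta I,\,0\big),$$

where $f(t,\cdot)$ has Lipschitz constant $O(\epsilon+\exp(\vartheta t)|\rho(t)|)$ on $|X|\le\epsilon$. This constant is $O(\epsilon)$ for all sufficiently large $t$.

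Choose $\beta>0$ smaller than every positive real part in the spectrum of $H$. Let $\mathcal X_+\ne\{0\}$ and $\mathcal X_-$ be the unstable and stable subspaces of $H-\beta I$. There is an inner product for which these subspaces are orthogonal and

$$\pm\langle Y,(H-\beta I)Y\rangle\ge\theta\langle Y,Y\rangle,\qquad Y\in\mathcal X_\pm,$$

for some $\theta>0$.

Let $Y=Y_++Y_-$ be the difference of two solutions that satisfy $|X(t)|\le\epsilon$ for all $t\ge T$. If $\epsilon=\epsilon(N_*)$ is small and $T$ is large, then $q=\langle Y_+,Y_+\rangle-\langle Y_-,Y_-\rangle$ satisfies

$$\dot q\ge2\beta q+\big(2\theta-O(\epsilon)\big)\langle Y,Y\rangle\ge2\beta q,\qquad t\ge T.$$

Since $q$ is bounded, $q(T)\le0$. Hence the values $X(T)$ of all such solutions lie on a Lipschitz graph over a subset of $\mathcal X_-$, and they form a null set. The time-$T$ map is a diffeomorphism onto its image, so their initial values also form a null set.

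Countably many of the open balls $|N-N_*|<\epsilon(N_*)$ cover the set of all such $N_*$. Every solution described in the lemma satisfies $|X(t)|\le\epsilon(N_*)$ for one of these balls and all $t$ beyond some integer $T$. Thus the exceptional set is null for each $\rho(0)$. This set is Borel, so by Fubini's theorem it is null in the space of all $(e,\rho,Z)$.

It remains to restrict to the hyperplane $\bar e=0$. The flow crosses this hyperplane transversally wherever $\mathbf 1^{\mathrm T}(Ke+Zx)\ne0$, which holds at almost every point of it. The exceptional set is invariant under time shifts. In flow-box coordinates near such a point, it is therefore the product of a time interval and its intersection with the hyperplane. Hence this intersection is null. ∎

The next theorem shows that balanced rates transfer this information to the frozen network.

**Theorem 4.** Consider the constant case with $K\neq0$, balanced rates, and $c\ne0$. Then, for almost every admissible initial condition, $A_\infty$ has no eigenvalue with positive real part, and $A_\infty$ is Hurwitz if and only if $e\to0$ exponentially.

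*Proof.* Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_\infty$. Since $G=gI$, (7) factors as

$$\det(\lambda I-J(Z_\infty))=\prod_{j=1}^n(\lambda^2-\mu_j\lambda+c^2g).$$

Each root $\lambda$ of the $j$-th factor is nonzero and satisfies

$$\mathrm{Re}\,\mu_j=\big(1+c^2g/|\lambda|^2\big)\,\mathrm{Re}\,\lambda. \tag{12}$$

The first claim follows from (12) and Lemma 3 with $\vartheta=0$.

If $A_\infty$ is Hurwitz, then so is $J(Z_\infty)$. Lemma 1, applied to the variables $(e,s,\rho)$ and $N$, then gives exponential convergence.

Conversely, let $e\to0$ exponentially. Since $\dot s=O(|e|)$ and $s\to0$, the same holds for $s$. If $A_\infty$ is not Hurwitz, then by (12) the initial condition belongs to the null set of Lemma 3 for some rational $\vartheta\in(0,\lambda_2)$. There are countably many such sets. ∎

**Remark 4.** By Theorem 4, adding an arbitrarily small term $-\varepsilon e$ to the frozen controller almost always gives exact average consensus from all new initial states. The theorem has two limitations. It does not exclude eigenvalues on the imaginary axis after a run that converges more slowly than exponentially. Also, matched initial conditions form a null subset of the admissible ones, and we do not prove the corresponding statement within that subset. A generic admissible $r(0)$ can be produced locally: for each edge, one endpoint adds a small random number to its reference state and the other subtracts it.

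The final theorem shows that balance cannot be dropped, whatever the pinning gains are.

**Theorem 5.** Consider the constant case with $n\ge3$, $K\ne0$, and $c\ne0$. Let $p\sim q$ and $0<\mu<|c|\,|\sqrt{g_p}-\sqrt{g_q}|$. Then there is an open set of admissible initial conditions, containing matched ones, for which $x\to c\mathbf 1$ exponentially and $A_\infty$ has an eigenvalue with real part greater than $\mu$.

*Proof.* Let $\omega_i=|c|\sqrt{g_i}$. Call a matrix $M$ of order $l\le n$ *suitable* if the polynomial

$$\det\big(\lambda^2I+\lambda M+\mathrm{diag}(\omega_1^2,\dots,\omega_l^2)\big) \tag{13}$$

is Hurwitz and $-M$ has an eigenvalue with real part greater than $\mu$.

It suffices to find a suitable $M\in\mathcal S$ with $M\mathbf 1=K\mathbf 1$. Indeed, $N_*=M-L-K$ then has zero row sums, and $J(N_*)$ is Hurwitz by (7). Lemma 1 at the matched equilibrium $x=r=c\mathbf 1$, $Z=N_*$ and continuity of eigenvalues give the result.

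Since $\mathcal G$ is connected and $n\ge3$, we can label the nodes so that $\{p,q\}=\{1,2\}$, $2\sim3$, and each $i\ge4$ has a neighbor $j<i$. For $b\in\mathbb R^3$ and $\epsilon\in\mathbb R$, consider

$$M_3=\begin{bmatrix}k_1+b_1&-b_1&0\\-b_2&k_2+b_2+b_3&-b_3\\0&-\epsilon&k_3+\epsilon\end{bmatrix},$$

which has the required row sums. Let $M_2$ be its leading $2\times2$ block, and let $R_l(\lambda)=\lambda I+M_l+\lambda^{-1}\mathrm{diag}(\omega_1^2,\dots,\omega_l^2)$ for $l=2,3$.

*Step 1: two nodes.* We show that the open set $\mathcal U$ of those $b$ for which $M_2$ is suitable is nonempty. Let $m=|\omega_1-\omega_2|>\mu$ and $\delta>0$. For a matrix with diagonal $(\delta\omega_1,\delta\omega_2)$ whose off-diagonal entries have product $\psi$, (13) equals

$$(\lambda^2+\delta\omega_1\lambda+\omega_1^2)(\lambda^2+\delta\omega_2\lambda+\omega_2^2)-\psi\lambda^2.$$

This polynomial is Hurwitz for $\psi=0$ and never vanishes at zero. A root $\lambda=\mathrm i\omega$ requires

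$$(\delta\omega_1+\mathrm iu_1)(\delta\omega_2+\mathrm iu_2)=\psi,\qquad u_j=\omega-\omega_j^2/\omega.$$

The imaginary part gives $\omega^2=\omega_1\omega_2$, and the real part then gives $\psi=m^2+\delta^2\omega_1\omega_2$. Hence the polynomial remains Hurwitz for $0\le\psi\le m^2$.

Choose $\delta$ with $\delta\omega_1\ne k_1$, and set

$$b_1=\delta\omega_1-k_1,\qquad b_2=m^2/b_1,\qquad b_3=\delta\omega_2-k_2-b_2.$$

Then $M_2$ has the above form with $\psi=m^2$. As $\delta\to0$, its trace tends to $0$ and its determinant to $-m^2$, so its eigenvalues tend to $\pm m$. Thus $b\in\mathcal U$ for small $\delta$.

*Step 2: the third node.* If $k_3>0$, then $M_3$ is suitable for $b\in\mathcal U$ and $\epsilon=0$.

Let $k_3=0$. For $b\in\mathcal U$ and $\epsilon=0$, the polynomial (13) for $M_3$ has simple roots $\pm\mathrm i\omega_3$, and its other roots have negative real parts. Taking a Schur complement in $R_3$, the root near $\mathrm i\omega_3$ solves

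$$\lambda+\omega_3^2/\lambda+\epsilon\big(1-b_3[R_2(\lambda)^{-1}]_{22}\big)=0.$$

Its derivative at $\epsilon=0$ is $-\chi(b)/2$, where $\chi(b)=1-b_3[R_2(\mathrm i\omega_3)^{-1}]_{22}$. If $\mathrm{Re}\,\chi(b)\ne0$, then a small $\epsilon$ of the same sign makes $M_3$ suitable. Since $\mathrm{Re}\,\chi$ is a rational function of $b$ and $\mathcal U$ is open, it is enough to show that $\mathrm{Re}\,\chi$ is nonzero at one point of $\mathbb R^3$.

Take $b=(1,1,1)$. Then $M_2$ is symmetric positive definite, so $R_2(\mathrm i\omega_3)$ is invertible. With $\epsilon=1$, let $v\in\mathbb C^3$ have $v_3=1$ and make the first two entries of $R_3(\mathrm i\omega_3)v$ vanish. Then $\chi=v^*R_3(\mathrm i\omega_3)v$, and

$$\mathrm{Re}\,\chi=v^*M_3v\ge|v_1-v_2|^2+|v_2-v_3|^2.$$

If $\mathrm{Re}\,\chi=0$, then $v=\mathbf 1$. The imaginary parts of the two vanishing entries then give $\omega_1=\omega_3=\omega_2$, which contradicts $m>0$.

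*Step 3: the remaining nodes.* Extend the rows of a suitable $M_3$ by zeros. For each $i\ge4$, set $M_{ii}=k_i+1$ and $M_{ij}=-1$ for one neighbor $j<i$, and set the other entries of row $i$ to zero. The resulting $M\in\mathcal S$ is block lower triangular and satisfies $M\mathbf 1=K\mathbf 1$. It retains the eigenvalues of $M_3$, and (13) acquires only the Hurwitz factors $\lambda^2+(k_i+1)\lambda+\omega_i^2$. Hence $M$ is suitable. ∎

On a connected graph, unbalanced totals differ across some edge. Theorems 2–5 therefore give the following alternative.

**Corollary 1.** Consider the constant case with $n\ge3$ and $c\ne0$. Fix the learning rates and a pinning matrix $K_0\ne0$. Then exactly one of the following statements holds.

1. With $K=0$, average consensus is reached from every matched initial condition with sufficiently small $\|Z(0)\|_\gamma$.
2. With $K=K_0$, the learned matrix has no eigenvalue with positive real part for almost every admissible initial condition.

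The first statement holds for unbalanced rates and the second for balanced rates.

**Remark 5.** Consider the example of [1], which has three agents on a line, $x(0)=r(0)=(0.2,0.4,1.2)$, and zero initial estimates. Its four cases have $|W|^2=0$, $1.62$, $8$, and $0.25$, while $nc^2=1.08$. With the common learning rate $8$, Theorem 2 gives average consensus in all four cases without pinning.

Next, take the design used in [1], namely $K=\mathrm{diag}(5,5,0)$ and the common rate $5$, again with $c=0.6$ and zero initial estimates. Let $\alpha_1=\alpha_2=\beta_{12}=\beta_{21}=-2.51$, $\beta_{23}=0$, and $\alpha_3=\beta_{32}=1$. Then $x=r=0.6\,\mathbf 1$ is an equilibrium at which $-M$ has the eigenvalue $0.02$. However, the polynomial in (7) equals

$$(\lambda^2+\lambda+3.6)(\lambda^4+4.98\lambda^3+8.9\lambda^2+22.41\lambda+19.44),$$

which is Hurwitz. Hence all nearby admissible runs converge exponentially while learning an unstable network. By Theorem 5, other coefficients give growth rates exceeding any number below $0.6(\sqrt{15}-\sqrt{10})\approx0.426$. Lowering the three rates of the middle agent to $10/3$ balances the design, and Theorem 4 then applies.

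## 6 Conclusion

We asked whether pinning or continued adaptation can be removed from the controller of [1], and showed that, for a nonzero average, the total learning rates decide both questions. Unequal totals replace pinning when the rates are large enough and the uncertainties vary slowly, whereas equal totals generically leave an oscillation under small constant uncertainties. With pinning and constant uncertainties, equal totals almost always prevent an exponentially unstable learned network, whereas unequal totals produce one on an open set whenever there are at least three agents. Agents can select either regime by a local choice of rates. It remains open whether Theorem 4 holds within the matched initial conditions, and whether marginal learned matrices can occur on a set of positive measure.

## References

[1] T. Yucelen, J. D. Peterson, and K. L. Moore, "Control of networked multiagent systems with uncertain graph topologies," arXiv:1501.03439, 2015.

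[2] T. Yucelen and G. De La Torre, "Resilient coordination of networked multiagent systems based on distributed state emulators," arXiv:1403.3967, 2014.

[3] I. H. Imran, Z. Chen, L. Zhu, and M. Fu, "A distributed adaptive scheme for multi-agent systems," arXiv:1904.11137, 2019.

[4] G. S. Seyboth, D. V. Dimarogonas, K. H. Johansson, and F. Allgöwer, "Static diffusive couplings in heterogeneous linear networks," *IFAC Workshop on Distributed Estimation and Control in Networked Systems*, 2012.

[5] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Transactions on Automatic Control*, vol. 41, no. 6, pp. 817–829, 1996.

[6] Z.-H. Li and M. Krstić, "Geometric/asymptotic properties of adaptive nonlinear systems with partial excitation," *IEEE Transactions on Automatic Control*, vol. 43, 1998.

[7] S. Townley, "An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate," *IEEE Transactions on Automatic Control*, vol. 44, 1999.

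[8] I. G. Malkin, *Theory of Stability of Motion*. Gostekhizdat, 1952.

[9] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Transactions on Automatic Control*, vol. 37, no. 6, pp. 729–740, 1992.
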